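# Unconstrained Softmax Gating Restores Parametric Rates in Over-fitted Gaussian Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

When a softmax gating Gaussian mixture of $k_*$ experts is fitted with $k>k_*$ experts, existing theory gives rates as slow as $n^{-1/(4(k-k_*+1))}$ for the maximum likelihood estimator (MLE). That theory confines the gating parameters to a compact set. We show that, under regularity conditions on the covariates and variances, the slowdown disappears when this constraint is removed. For every fixed $k$, all fitted experts that receive a non-vanishing share of the data converge at the rate $n^{-1/2}$, up to logarithmic factors. For $k<2k_*$, the surplus experts are emptied and the others are asymptotically normal and efficient, as if $k_*$ were known. No penalty, prior or merging step is used. Conversely, under any fixed and sufficiently large bound on the gates, the slow rate occurs with probability bounded away from zero. The reason is that a free gate lets a spare expert gain more likelihood on a vanishing region than by colliding with another expert.

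## 1 Introduction

A mixture of experts [11] combines several regression models through a gate that depends on the covariates. The number of experts is rarely known, so it matters how well the parameters are estimated when too many are fitted.

In finite mixtures, surplus components can collide and cancel one another's errors. This lowers the rate to $n^{-1/4}$ for strongly identifiable families [4], and further for location-scale Gaussians [10]. Nguyen, Nguyen and Ho [16] studied softmax gating Gaussian mixture of experts. For a true expert fitted $m$ times, their rates are $n^{-1/(2\bar r(m))}$ for the intercept and $n^{-1/\bar r(m)}$ for the slope and variance, where $\bar r$ is defined by a polynomial system. Zhang and Zhang [23] proved the conjectured value $\bar r(m)=2m$. They also observed that duplicating all the experts can leave the density unchanged, which invalidates the inverse bound of [16] for such fits. Faster rates have been sought by changing the estimator, for instance by merging fitted experts [8] or, for ordinary mixtures, by a prior that empties the surplus components [17].

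These analyses of the MLE keep every parameter in a compact set. Without compactness, likelihood ratios can diverge. This was shown for normal mixtures by Hartigan [9], with order $\log\log n$ [1], and for neural networks by Fukumizu [6]. We show that for softmax gating such a divergence acts as a built-in penalty on the number of experts.

**Problem setting:** A model $G$ with $k$ experts consists of affine *scores* $s_i(x)=\beta_{0i}+\beta_{1i}^\top x$ and expert parameters $\theta_i=(a_i,b_i,\sigma_i)$. Its conditional density is
$$g_G(y|x)=\sum_{i=1}^k\pi_i(x)\,f(y|a_i^\top x+b_i,\sigma_i),\qquad \pi_i=\frac{e^{s_i}}{\sum_{i'}e^{s_{i'}}},$$
where $f(\cdot|\mu,\sigma)$ is the normal density with mean $\mu$ and variance $\sigma$. The $\theta_i$ lie in a compact set $\Omega\subset\mathbb R^d\times\mathbb R\times(0,\infty)$, and **the scores are unrestricted**. We denote this class by $\mathcal G_k$. It contains all smaller models, since an expert can be split into identical parts.

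We observe $n$ i.i.d. copies of $(X,Y)$ with conditional density $g_*=g_{G_*}$, where $G_*$ has $k_*\le k$ experts. We assume the following throughout.

- **(A1)** $k_*\ge2$, and $\theta_1^*,\dots,\theta^*_{k_*}$ are distinct interior points of $\Omega$.
- **(A2)** $X$ takes values in a convex body $\mathcal X\subset\mathbb R^d$, $d\ge1$, on which its density is bounded above and away from zero.
- **(A3)** Every variance in $\Omega$ is less than $2\bar\sigma$, where $\bar\sigma=\max_j\sigma_j^*$.

Conditions (A2) and (A3) are stronger than those of [16]. The latter makes likelihood ratios square integrable.

**Maximum likelihood estimation.** Let $\ell_n(G)$ be the log-likelihood of $G$ minus that of $G_*$. Its supremum is finite but may not be attained. The MLE is therefore any estimator $\widehat G_n\in\mathcal G_k$ with
$$\ell_n(\widehat G_n)\ge\sup_{G\in\mathcal G_k}\ell_n(G)-o_P(1).\tag{1}$$

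**Challenges from an unconstrained gate:**

**(i)** The fitted gate can vary on several diverging scales, so the parameters need not have a limit around which to expand.

**(ii)** All experts share one denominator. Changing some of them can destroy the likelihood gained by the others on very small regions.

**(iii)** The general error bound for the log-likelihood is of order $\log n$. The gain that we can guarantee from a spare expert is only of order $\log\log n$.

**Main contributions:** The *load* of expert $i$ is $\mathbb E\pi_i(X)$.

**1. Arbitrary over-fitting.** For every $k\ge k_*$, the MLE consists of complete copies of the true model, accurate at a nearly parametric rate, and of experts whose load vanishes (Theorem 1).

**2. Efficiency.** If $k<2k_*$, there is exactly one copy, and it has the limit law of the exact-fitted MLE (Theorem 2).

**3. Bounded gates.** Under a fixed bound on the scores, the MLE itself attains the slow rate at the fixed truth (Theorem 3).

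| Scores | Fitted experts | Error of experts with non-vanishing load |
|---|---|---|
| Bounded | $k=k_*$ | $O_P(\sqrt{\log n/n})$ [16] |
| Bounded | $k>k_*$ | $\gtrsim n^{-1/(4(k-k_*+1))}$ with positive probability |
| Unconstrained | $k_*\le k<2k_*$ | $O_P(n^{-1/2})$, efficient |
| Unconstrained | any $k\ge k_*$ | $O_P((\log n)^{k+1}n^{-1/2})$ |

*Table 1: Rates of the MLE. In the second row, variance errors enter through their square roots.*

**Practical implication:** Over-fitting alone does not make the MLE polynomially slower, and nearly unused experts can be a feature of the global optimum. Our results are asymptotic and $\log\log n$ grows slowly, so they make no prediction for moderate sample sizes.

**Organization:** Section 2 treats identifiability and density estimation. Section 3 gives the main results and a proof sketch, and Section 4 discusses their limits. The proofs are in the appendices.

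**Notation:** Put
$$L=\log n,\qquad \Lambda=\log\log n,\qquad \varepsilon_n=\sqrt{\Lambda/n}.$$
The law of $(X,Y)$ is $P$, the empirical law is $P_n$, and $\mathbb G_n=\sqrt n(P_n-P)$. The norm of $L^p(P)$ is $\|\cdot\|_p$. For an affine function $s$, $\|s\|$ is the Euclidean norm of its coefficients. We write $\mu_i(x)=a_i^\top x+b_i$ and $f_i=f(y|\mu_i(x),\sigma_i)$, and use stars for the true model. Positive constants $c,C$ may change between occurrences.

## 2 Background

Call a model *exact* if its density is $g_*$. The next result describes all exact models. It extends the example in [23]. For identifiability among models with distinct experts, see [12].

**Proposition 1 (Exact models).** *Pool the experts of $G$ that have the same $\theta_i$ and the same slope $\nabla s_i$. Then $G$ is exact if and only if it consists of $qk_*$ experts with scores $s_j^*+\tau_l$ and parameters $\theta_j^*$, for $l\le q$ and $j\le k_*$, where $\tau_1,\dots,\tau_q$ are affine functions with distinct slopes.*

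The density rate of [16] does not need bounded scores.

**Proposition 2 (Density estimation rate).** *With probability tending to one, the Hellinger distance between the joint laws of $(X,Y)$ under $\widehat G_n$ and $G_*$ is at most $C\sqrt{L/n}$.*

Both propositions are proved in Appendix B.

**From density estimation to parameter estimation:** The usual next step is an inverse inequality that holds for all $G$. This cannot give a fast rate, because some models within Hellinger distance $O(n^{-1/2})$ of $g_*$ have much larger parameter errors. We show instead that those models do not maximize the likelihood.

## 3 Convergence Rates of the Maximum Likelihood Estimator

### 3.1 Unconstrained Gates

A tuple $(i_1,\dots,i_{k_*})$ of distinct experts of $G$ is a *$\delta$-copy* of $G_*$ if
$$\|\theta_{i_j}-\theta_j^*\|+\|(s_{i_j}-s_{i_1})-(s_j^*-s_1^*)\|\le\delta\qquad\text{for all }j\le k_*.$$
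Let $\mathcal U_\delta(G)$ be the smallest total load left uncovered by a family of disjoint $\delta$-copies.

**Theorem 1.** *For every $k\ge k_*$ and $\delta_n=(\log n)^{k+1}/\sqrt n$,*
$$\mathcal U_{\delta_n}(\widehat G_n)\longrightarrow0\quad\text{in probability}.$$

Thus, for any fixed $\eta>0$ and with probability tending to one, every fitted expert with load at least $\eta$ is within $\delta_n$ of a true expert. Every true expert and every difference of true scores is recovered to the same accuracy. The power of $n$ does not depend on $k$.

Let $\xi^*=(\theta_j^*,\,s_j^*-s_1^*)_j$ denote the identifiable parameter of the $k_*$-expert model. Let $\dot\ell$ be the gradient of its log-density at $\xi^*$, and let $\mathcal I=P\dot\ell\dot\ell^\top$.

**Theorem 2.** *Let $k_*\le k<2k_*$. The total load of all but the $k_*$ most loaded experts of $\widehat G_n$ tends to zero in probability. The parameter $\widehat\xi_n$ of those $k_*$ experts, suitably ordered, satisfies*
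$$\sqrt n(\widehat\xi_n-\xi^*)=\mathcal I^{-1}\mathbb G_n\dot\ell+o_P(1)\ \rightsquigarrow\ N(0,\mathcal I^{-1}).$$

Both theorems concern a fixed $G_*$. They are compatible with minimax lower bounds over shrinking neighbourhoods, such as the one in [23].

### 3.2 Bounded Gates

Let $\widehat G_n^R$ maximize $\ell_n$ over the models in $\mathcal G_k$ with $\max_i\|s_i\|\le R$. All loads in this class are bounded away from zero. Put
$$\Delta(G)=\max_i\min_j\big(\|a_i-a_j^*\|+|b_i-b_j^*|+|\sigma_i-\sigma_j^*|^{1/2}\big).$$

**Theorem 3.** *Let $m=k-k_*+1\ge2$. For every sufficiently large $R$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\mathbb P\big(\Delta(\widehat G_n^R)\ge c\,n^{-1/(4m)}\big)>0 .$$

So no fixed large bound on the gates reproduces the behaviour in Theorems 1 and 2.

### 3.3 Proof Sketch

**The value of a spare expert.** A steep gate can confine a new expert to a small cap of $\mathcal X$. Caps of very different sizes carry nearly independent noise, and the best of them raises the log-likelihood by $c\Lambda$. The existing experts have only boundedly many scales, so they leave a long range of cap sizes undisturbed.

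**The cost of freeing an expert.** We replace the experts that carry the load by an exact model with almost the same denominator. This preserves the gains of the remaining experts. A first replacement shows that the density error is $O(\varepsilon_n)$ away from small sets. A second one then costs only $o(\Lambda)$.

**Conclusion.** If the experts that carry the load collided, the second replacement would free an expert. Using it on a cap would give a net gain, which contradicts (1). Without collisions, a first-order expansion controls the parameters.

## 4 Discussion

An unconstrained softmax gate makes the over-fitted MLE avoid the configurations that cause slow rates. Several questions remain open. We do not know whether the logarithmic factor in Theorem 1 is needed when $k\ge2k_*$, or how fast the uncovered load vanishes in that case. Unbounded covariates and variances beyond (A3) require further tail estimates. Finally, our results concern near-global maximizers and do not describe the local maxima that EM may find.

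## A Proofs of Main Results

### A.1 Preliminaries

We use the following published results.

**(R1) Łojasiewicz's inequality** [2, Theorem 6.4]. If $\Phi,\Psi$ are continuous subanalytic functions on a compact set and $\Psi$ vanishes wherever $\Phi$ does, then $|\Psi|\le C|\Phi|^c$.

**(R2) Finite generation with bounds** [7, Chapter II]. A uniformly bounded family of holomorphic functions on a neighbourhood of a point has members $\Phi_1,\dots,\Phi_J$ such that every member satisfies $|\Phi|\le C\max_j|\Phi_j|$ on one smaller neighbourhood. This combines the Noetherian property of the ring of germs with the bounded division theorem.

**(R3) Markov's inequality** [19]. A polynomial $p$ on a convex body $K$ satisfies $\sup_K\|\nabla p\|\le4(\deg p)^2\sup_K|p|/\mathrm{width}(K)$.

**(R4) A local maximal inequality** [5, Corollary 5.1], [3]. Consider a VC-subgraph class with envelope $\mathsf F\le U$ and $\sup\|\varphi\|_2\le\sigma\le\|\mathsf F\|_2$. For $t\ge\log(e\|\mathsf F\|_2/\sigma)$, with probability at least $1-e^{-t}$,
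$$\sup|\mathbb G_n\varphi|\le C(\sigma\sqrt t+Ut/\sqrt n).$$

Every function to which we apply (R4) is built from $(x,y)$ and real parameters by a bounded number of algebraic operations, exponentials and comparisons. These functions form a VC-subgraph class $\mathcal F$, because the real exponential field is o-minimal [20, 13].

For a nonempty set $I$ of experts of $G$, put
$$D_I=\sum_{i\in I}e^{s_i},\quad \pi_I=\sum_{i\in I}\pi_i,\quad g_I=\frac{\sum_{i\in I}e^{s_i}f_i}{D_I},\quad \omega_I(x)=\|g_I(\cdot|x)-g_*(\cdot|x)\|_{L^2(dy)}.$$
We write $\omega=\omega_G$ when $I$ contains all the experts, and $D_*$ for the true denominator. The contribution of the other experts is $\widetilde\omega_I=\pi_{I^c}\omega_{I^c}$, which is zero if $I^c$ is empty. Since $g_G-g_*=\pi_I(g_I-g_*)+\pi_{I^c}(g_{I^c}-g_*)$,
$$|\omega-\widetilde\omega_I|\le\pi_I\omega_I.\tag{2}$$
The densities are bounded, so Proposition 2 gives $\|\omega_{\widehat G_n}\|_2^2\lesssim L/n$.

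A model is in *normal form* $\vartheta=(w_i,t_i,\theta_i)_i$ if its scores are $\log w_i+t_i^\top x$, with $w$ in the closed simplex. Experts of zero weight are ignored.

**Lemma 1.** *There are $\eta>0$ and a function $F(y)\ge1$ with $\sup_x\int F^{2+\eta}g_*\,dy<\infty$ such that the following hold for models with at most $k$ experts and for $x\in\mathcal X$.*

*(a) $|g_G/g_*-1|\le C\omega(x)F(y)$, and $\omega(x)\le C\int|g_G-g_*|\,dy$.*

*(b) The Wasserstein distance $W_1$ between $\sum_i\pi_i(x)\delta_{(\mu_i(x),\sigma_i)}$ and its true counterpart is at most $C\omega(x)^c$.*

*(c) If normal forms $\vartheta_n$ converge and $\rho_n=\sup_{\mathcal X}\omega_{\vartheta_n}>0$, then along a subsequence $\omega_{\vartheta_n}/\rho_n$ converges pointwise to an almost everywhere positive function.*

Let $\psi=f_1^*/g_*-1$. This function is bounded, and $\mathbb E[\psi|X]=0$. Choose a unit vector $v$ such that $f_1^*(\cdot|x)\ne f_2^*(\cdot|x)$ at every maximizer of $v^\top x$ on $\mathcal X$. Any $v$ works if $a_1^*=a_2^*$, and otherwise one of the directions $\pm(a_1^*-a_2^*)$ works. For $\gamma\ge1$, put
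$$T(x)=\max_{x'\in\mathcal X}v^\top x'-v^\top x,\qquad\phi_\gamma=e^{-\gamma T},\qquad p_\gamma=P(\gamma T\le1).$$
A homothety about a maximizer shows that $P(T\le tu)\lesssim t^dP(T\le u)$ for $t\ge1$. Together with (A2), this gives
$$\gamma^{-d}\lesssim p_\gamma\lesssim\gamma^{-1},\qquad P\phi_\gamma\lesssim p_\gamma.\tag{3}$$
Let $N=k^2+k2^k$ and $\kappa=1/(2N+4)$.

**Lemma 2.** *For each integer $K\ge1$, the following hold with probability tending to one.*

*(a) If $\varphi\in\mathcal F$ and $|\varphi|\le1$, then $n|(P_n-P)\varphi|\le C(\sqrt{nL}\,\|\varphi\|_2+L)$.*

*(b) $F\le n^{1/2-c}$ at all sample points. If $\varphi\in\mathcal F$, $|\varphi|\le F$ and $M\in\{L,\Lambda\}$, then*
$$|(P_n-P)\varphi^2|\le n^{-c},\qquad|\mathbb G_n\varphi|\le C_K(\|\varphi\|_2+M^{-K})\sqrt{\log M}.$$

*(c) For each $\nu=1,\dots,N+1$ there is $\gamma$ with $1\le L^{-(\nu+1/2)\kappa}\log\gamma\le2$ and $nP_n(\phi_\gamma\psi)\ge c\sqrt{np_\gamma\Lambda}$.*

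**Pathwise convention.** To prove convergence in probability, it suffices to find within each subsequence a further one along which convergence is almost sure. By Borel–Cantelli and diagonalization, choose it so that almost surely the error in (1) tends to zero and, for every $K$, the conclusions of Proposition 2 and Lemma 2 hold eventually.

We fix such a sample path in Lemmas 3–5 and in the proofs of Theorems 1 and 2. Models depend on $n$, statements hold for large $n$, and constants may depend on the sequence. We may pass to further subsequences freely.

The *scales* of a model are the numbers
$$\log(1+\|\nabla s_i-\nabla s_{i'}\|)\qquad\text{and}\qquad-\log P(s_i\ge s_{i'}\text{ for all }i'\in J),$$
over all experts $i,i'$ and all sets $J$ of experts. There are at most $N$ of them.

**Lemma 3 (Separating scales).** *Suppose that $\|\omega_G\|_2\le n^{-1/2}L^{O(1)}$, that $\Lambda\le\lambda=o(\lambda')$ and $\lambda'\le\sqrt L$, and that no scale of $G$ lies in $(\lambda,\lambda')$. Then some set $I$ of experts satisfies*
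$$\sup_{\mathcal X}\omega_I\le n^{-1/2}e^{O(\lambda)},\qquad\|\widetilde\omega_I\|_1\le n^{-1/2}e^{-\lambda'/5}.$$
*Moreover, some exact model with at most $|I|$ experts has denominator $(1+O(n^{-c}))D_I$, uniformly on $\mathcal X$.*

**Lemma 4 (Cost of replacement).** *Suppose that $\|\omega_G\|_2^2\lesssim L/n$ and $\alpha=\sup_{\mathcal X}\omega_I\le n^{-1/2}M^{O(1)}$, where $M\in\{L,\Lambda\}$. Form $G'$ by replacing the experts in $I$ by an exact model with denominator $(1+z)D_I$, where $\sup_{\mathcal X}|z|\le\zeta\le1/2$. Then $\omega_{G'}\le2\widetilde\omega_I$ and*
$$\ell_n(G)-\ell_n(G')\le-cn\|\pi_I\omega_I\|_2^2+C\big[\log M+n\alpha\|\widetilde\omega_I\|_1+\zeta(L+n\alpha^2)\big].$$

**Lemma 5 (Value of a spare expert).** *If $G'$ has at most $k-1$ experts and $\|\omega_{G'}\|_2\le n^{-1/2}L^{O(1)}$, then $\sup_{\mathcal G_k}\ell_n\ge\ell_n(G')+c\Lambda$.*

**Lemma 6 (Inversion without collisions).** *Consider $qk_*$ experts with parameters $\theta_{lj}$ and scores $s_j^*+\tau_l+\eta_{lj}$, where $\tau_l,\eta_{lj}$ are affine and $\eta_{l1}=0$. Suppose that $e^{\tau_l(0)}$ and $\nabla\tau_l$ are bounded. Suppose also that, for some $\varrho\le1$, we have $e^{\tau_l(0)}\ge\varrho$ and $\|\nabla\tau_l-\nabla\tau_{l'}\|\ge\varrho$ for $l\ne l'$. If $E=\max_{l,j}(\|\eta_{lj}\|+\|\theta_{lj}-\theta_j^*\|)\le1$, then*
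$$E\le C\varrho^{-2q}\big(\sup_{\mathcal X}\omega+E^2\big).$$

### A.2 Proof of Theorem 1

Write $G=\widehat G_n$.

**Step 1: Improving the density bound.** We may assume that each scale of $G$, divided by $\Lambda$, converges in $[0,\infty]$. Lemma 3 then applies with $\lambda=C\Lambda$ and some $\lambda'\gg\Lambda$.

Apply Lemma 4 with $M=L$ to the resulting set $I$ and exact model. The last two terms in the bracket tend to zero. Since $G'$ has at most $k$ experts, (1) gives $\|\pi_I\omega_I\|_2\lesssim\varepsilon_n$. By (2),
$$P(\omega\mathbf 1_A)\le C\varepsilon_n\sqrt{P(A)}+n^{-1/2}L^{-1}\qquad\text{for every measurable }A\subset\mathcal X.\tag{4}$$
In particular, $\omega/\varepsilon_n$ is uniformly integrable.

**Step 2: Decomposition into blocks.** We may assume that each difference $\nabla s_i-\nabla s_{i'}$ converges or tends to infinity in norm. Group experts with convergent differences into *blocks*.

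For each block $S$, subtracting a common affine function $s_S$ from its scores gives a normal form $\vartheta_S$, which we may take to converge. Then $D_S\asymp e^{s_S}$ on $\mathcal X$. Put $\rho_S=\sup_{\mathcal X}\omega_S$. We may assume that $\rho_S/\varepsilon_n$ converges in $[0,\infty]$, and that either $\rho_S=0$ for all $n$ or the conclusion of Lemma 1(c) holds.

A sequence of affine functions with diverging slopes has a subsequence that tends to $+\infty$ or $-\infty$ at every point outside a hyperplane. To see this, divide by the norm of the coefficients and take a limit. Apply this fact, for $S\ne S'$ and wherever the logarithms are defined, to
$$s_{S'}-s_S,\qquad s_{S'}-s_S+\log(\rho_{S'}/\rho_S),\qquad s_{S'}-s_S+\log(\rho_{S'}/\varepsilon_n).$$
For almost every $x$, these three families give the following three statements.

- One block $S(x)$ has $\pi_{S(x)}(x)\to1$.
- The largest term of $g_G-g_*=\sum_S\pi_S(g_S-g_*)$ dominates the others, so $\omega(x)=(1+o(1))\max_S\pi_S(x)\omega_S(x)$.
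- For $S\ne S(x)$, the ratio $\pi_S(x)\omega_S(x)/\varepsilon_n$ tends to $0$ or $\infty$.

By (4) and Fatou's lemma, $\omega/\varepsilon_n$ cannot tend to infinity on a set of positive probability. Call $S$ a *main block* if $P(S(X)=S)>0$. It follows that $\rho_S=O(\varepsilon_n)$ for main blocks, and that the limit in the third statement is zero almost everywhere.

From now on, let $I$ be the union of the main blocks. Then $P\pi_{I^c}\to0$, $\sup\omega_I=O(\varepsilon_n)$, and $\widetilde\omega_I/\varepsilon_n\to0$ almost everywhere. The last sequence is uniformly integrable by (2) and (4). Hence
$$\|\widetilde\omega_I\|_1=o(\varepsilon_n).\tag{5}$$

**Step 3: No main block wastes an expert.** Apply (R1), on a compact semialgebraic set of normal forms, to the analytic function $\vartheta\mapsto\|\omega_\vartheta\|_2^2$ and the distance to its zero set. Each main block $\vartheta_S$ is then within $n^{-c}$ of an exact normal form $\bar\vartheta_S$. Their denominators agree up to a factor $1+O(n^{-c})$.

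Let $\tau_1,\dots,\tau_q$ describe $\bar\vartheta_S$ as in Proposition 1. Their slopes are bounded, and $\sum_le^{\tau_l(0)}=1/D_*(0)$. Call $S$ *wasteful* if at least one of the following holds:

- $qk_*<|S|$;
- $e^{\tau_l(0)}\le1/L$ for some $l$;
- $\|\nabla\tau_l-\nabla\tau_{l'}\|\le1/L$ for some $l\ne l'$.

In the second case, delete copy $l$. In the third, give the two copies a common slope and pool them. The model stays exact, and its denominator changes by a factor $1+O(1/L)$.

Now add $s_S$ back to the scores and combine the main blocks. This gives an exact model with denominator $(1+O(1/L))D_I$. It has at most $|I|$ experts, and fewer if some main block is wasteful. By Lemma 4 with $M=\Lambda$, together with (5), the resulting $G'$ satisfies
$$\ell_n(G)-\ell_n(G')\le-cn\|\pi_I\omega_I\|_2^2+o(\Lambda).\tag{6}$$

If a main block were wasteful, Lemma 5 would give $\sup\ell_n\ge\ell_n(G)+c\Lambda-o(\Lambda)$, contradicting (1). So no main block is wasteful.

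Moreover, (1), (2), (5) and (6) give $\|\omega\|_1=o(\varepsilon_n)$. Fatou's lemma and the statements of Step 2 then give $\rho_S=o(\varepsilon_n)$ for each main block.

**Step 4: Parameter errors.** A main block has exactly $qk_*$ experts, and their weights are at least $c/L$. The scores of $\vartheta_S$ therefore differ from those of $\bar\vartheta_S$ by $O(Ln^{-c})$.

Redefine each $\tau_l$ from the first expert of its copy in $\vartheta_S$. Lemma 6 applies with $\varrho\asymp1/L$ and $E=O(Ln^{-c})$. Its quadratic term can be absorbed, and $2q\le k$, so
$$E\lesssim L^{2q}\rho_S=o(\delta_n).$$
Thus $I$ is a disjoint union of $\delta_n$-copies, and $P\pi_{I^c}\to0$. This proves the theorem. If $q=1$, we can take $\varrho\asymp1$, which gives $E=o(\varepsilon_n)$. ∎

### A.3 Proof of Theorem 2

Let $g_h$ be the $k_*$-expert density with parameter $\xi^*+h/\sqrt n$. The matrix $\mathcal I$ is nonsingular by the linear independence used in the proof of Lemma 6. Near $\xi^*$, the first three derivatives of the log-density are bounded by a polynomial in $y$. Taylor's formula therefore gives
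$$\sup_{\|h\|\le\sqrt\Lambda}\Big|nP_n\log\frac{g_h}{g_*}-h^\top\mathbb G_n\dot\ell+\tfrac12h^\top\mathcal Ih\Big|\to0\tag{7}$$
in probability. We add (7) and the event $\|\mathcal I^{-1}\mathbb G_n\dot\ell\|\le\sqrt\Lambda$ to the pathwise convention.

Since $k<2k_*$, the set $I$ of the preceding proof is a single copy, with error $o(\varepsilon_n)$. Its experts are eventually the most loaded ones. Translate all scores so that $s_{i_1}=s_1^*$. Then $D_I=(1+o(\varepsilon_n))D_*$.

Let $J=I^c$. If $J$ is empty, the theorem follows from (7), so assume it is not. We write $O(\Lambda^{-\infty})$ for a quantity that is $O(\Lambda^{-K})$ for every $K$.

**Step 1: A tail bound for the surplus gates.** Let $\mathrm{sep}(x)$ be the least distance between two of the points $(\mu_j^*(x),\sigma_j^*)$. By (A1) and (A2), $P(\mathrm{sep}\le u)\lesssim u$.

Since $|J|<k_*$, some true point is at distance at least $\mathrm{sep}/2$ from all the points of $J$. Lemma 1(b) thus gives $\omega_J\gtrsim\mathrm{sep}^C$. By (5) and Markov's inequality, for $u\ge1$,
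$$P(\pi_J\ge u\varepsilon_n)\le P(\omega_J\le u^{-1/2})+P(\widetilde\omega_I\ge\sqrt u\,\varepsilon_n)\lesssim u^{-c}.$$
Hence $P\pi_J\le n^{-c}$. Also $\pi_J\gtrsim\min(1,e^{s_i})$ for $i\in J$, so
$$P(e^{s_i}\ge u\varepsilon_n)\lesssim u^{-c}\qquad(i\in J,\ 1\le u\le1/\varepsilon_n).\tag{8}$$

**Step 2: All surplus gates are steep.** Split $J$ into $J_1$, where $\|\nabla s_i\|\le\Lambda^{O(1)}$, and $J_2$, where $\|\nabla s_i\|^{-1}=O(\Lambda^{-\infty})$.

For $i\in J_1$, the score $s_i$ is within $1$ of its maximum on a set of probability at least $\Lambda^{-O(1)}$. So (8) gives $\sup_{\mathcal X}e^{s_i}\le\varepsilon_n\Lambda^{O(1)}$. For $I'=I\cup J_1$, this yields
$$\sup\omega_{I'}\le n^{-1/2}\Lambda^{O(1)},\qquad D_{I'}=(1+O(n^{-1/3}))D_*.$$

For $i\in J_2$, take $u=\min(L,\|\nabla s_i\|)$. The slab $\{\varepsilon_n/u\le e^{s_i}\le u\varepsilon_n\}$ has probability $O(u^{-1}\log u)$. With (8), this shows that $\pi_{J_2}=\varepsilon_nO(\Lambda^{-\infty})$ outside a set of probability $O(\Lambda^{-\infty})$. On that set, use (2) and (4). We obtain
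$$\|\widetilde\omega_{I'}\|_1=n^{-1/2}O(\Lambda^{-\infty}).\tag{9}$$

By Lemma 4, replacing $I'$ by $G_*$ costs $O(\log\Lambda)$. If $J_1$ were nonempty, Lemma 5 would contradict (1). Hence $I'=I$.

**Step 3: The profile likelihood.** For $\|h\|\le\sqrt\Lambda$, let $G_h$ keep the experts in $J$ and give the experts in $I$ the parameter $\xi^*+h/\sqrt n$, with first score $s_1^*$. Then $G=G_{\widehat h}$ for $\widehat h=\sqrt n(\widehat\xi_n-\xi^*)$. Our bounds on $\pi_J$ and $\widetilde\omega_I$ hold uniformly for $G_h$, since $\pi_J$ changes by a factor $1+O(\varepsilon_n)$.

We use the notation $\widetilde g,r$ from the proof of Lemma 4, applied to the pair $(G_h,G_0)$ with $\zeta=O(\varepsilon_n)$. By (12) in that proof,
$$\ell_n(G_h)-\ell_n(G_0)=nP_n\log(1+r)+o(1).$$
Here $r=(1-\Gamma)r_h$, where $r_h=g_h/g_*-1$ and $\Gamma=\pi_Jg_J/\widetilde g\in[0,1]$. Since $|r_h|\le C\varepsilon_nF$, at all sample points
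$$\log(1+r)=\log(1+r_h)-\Gamma r_h+O(\Gamma r_h^2).$$

We show that the last two terms are negligible. First,
$$\int\Gamma g_*\,dy\le\pi_J+\int|\widetilde g-g_*|\,dy\le3\pi_J,$$
so Hölder's inequality gives $P(\Gamma F^2)\le n^{-c}$. Lemma 2(b) with $M=L$ then gives $nP_n(\Gamma r_h^2)=o(1)$ and $\sqrt n\,\mathbb G_n(\Gamma r_h)=o(1)$. Finally, $nP(\Gamma r_h)=-nPr=o(1)$ by (9) and (11).

Thus $\ell_n(G_h)-\ell_n(G_0)$ has the same uniform quadratic expansion as in (7). By (1), $\widehat h$ maximizes that quadratic up to $o(1)$. Therefore $\widehat h-\mathcal I^{-1}\mathbb G_n\dot\ell\to0$. ∎

### A.4 Proof of Theorem 3

**Step 1: Quadratic expansion.** This step follows the approach of [15, 14]. Put $r_G=g_G/g_*-1$. By compactness and Lemma 1(c), $\sup\omega_G\lesssim\|\omega_G\|_2$ on the bounded class. Lemma 1(a) then gives $|r_G|\le C\|r_G\|_2F$.

Hence $\mathcal S=\{r_G/\|r_G\|_2:r_G\ne0\}$ is a centred VC-subgraph class with a square-integrable envelope, and is therefore Donsker. By Lemma 2(b),
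$$nP_n\log(1+t\varphi/\sqrt n)=t\,\mathbb G_n\varphi-t^2/2+o_P(1),\tag{10}$$
uniformly over $\varphi\in\mathcal S$ and bounded $t\ge0$. The left side is concave in $t$ and vanishes at $0$. So $\widehat u_n=\sqrt n\,r_{\widehat G_n^R}$ has norm $O_P(1)$.

**Step 2: A singular direction.** We use the Gauss–Hermite splitting of [22, 23]. Let $(z_i,w_i)_{i\le m}$ be the quadrature rule for $N(0,1)$. It is exact through degree $2m-1$ and has error $-m!$ on $z^{2m}$.

Put $\delta=n^{-1/(4m)}$. Replace the first true expert by $m$ experts with scores $s_1^*+\log w_i$ and parameters $(a_1^*,b_1^*+\delta z_i,\sigma_1^*-\delta^2)$. For large $R$ and $n$, this model $G_n$ is feasible. Taylor's formula gives
$$\sqrt n\,r_{G_n}\to u_0:=-\frac{m!}{(2m)!}\,\frac{\pi_1^*\,\partial_\mu^{2m}f_1^*}{g_*}\quad\text{in }L^2(P).$$

The map $\varphi\mapsto P(u_0\varphi)$ belongs to the Cameron–Martin space of the limit of $\mathbb G_n$, and hence to its support. So for each $\epsilon>0$, the event $\sup_{\mathcal S}|\mathbb G_n\varphi-P(u_0\varphi)|<\epsilon$ has probability bounded away from zero for large $n$. On this event, (10) and $\ell_n(\widehat G_n^R)\ge\ell_n(G_n)$ give
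$$\tfrac12\|\widehat u_n-u_0\|_2^2\le\epsilon(\|\widehat u_n\|_2+\|u_0\|_2)+o_P(1).$$
Thus $\widehat u_n$ lies in any given neighbourhood of $u_0$ with probability bounded away from zero.

**Step 3: This direction forces a large error.** Take a closed ball in $\mathcal X$ on which the true points $(\mu_j^*(x),\sigma_j^*)$ are distinct. There the functions $\partial_\mu^pf_j^*$ are linearly independent in $y$. So there is a bounded function $\chi(x,y)$, zero for $x$ outside the ball, such that on the ball
$$\int\chi\,\partial_\mu^pf_j^*\,dy=\mathbf 1\{j=1,\ p=2m\}\qquad(0\le p\le2m).$$
Expand each expert about its nearest true expert and use $\partial_\sigma f=\frac12\partial_\mu^2f$. This gives $|P(\chi r_G)|\le C\Delta(G)^{2m}$. Since $P(\chi u_0)\ne0$, Step 2 completes the proof. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

Let $G$ be exact, with denominator $D$. For almost every $x$, distinct fitted or true expert parameters give distinct normal laws. By identifiability of finite normal mixtures [18], each $\theta_i$ is a true parameter and
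$$\sum_{i:\theta_i=\theta_j^*}e^{s_i-s_j^*}=D/D_*\qquad\text{for every }j.$$
Exponentials with distinct slopes are linearly independent. After pooling, the left side therefore has the same terms $e^{\tau_l}$ for every $j$. Conversely, for a model of the stated form, the factor $\sum_le^{\tau_l}$ cancels from the density. ∎

### B.2 Proof of Proposition 2

We first bracket the functions $\varsigma(s)$, where $\varsigma$ is the logistic function and $s$ is affine. For $\|s\|\le u^{-2}$, a grid on the coefficients gives $u^{-O(1)}$ brackets of width $O(u)$.

For $\|s\|>u^{-2}$, approximate $s/\|s\|$ by a point $\bar s$ of a $u$-net of the unit sphere. Outside the set $\{|\bar s|\le Cu\}$, whose probability is $O(u)$, the function $\varsigma(s)$ is within $u$ of $\mathbf 1\{\bar s>0\}$. So $u^{-O(1)}$ brackets of $L^1$ size $O(u)$ cover both cases.

Next, $\pi_i=\Psi((\varsigma(s_i-s_{i'}))_{i'\ne i})$, where $\Psi(t)=[1+\sum_{i'}(1/t_{i'}-1)]^{-1}$. This map is increasing and $1$-Lipschitz in each coordinate. The expert densities are Lipschitz in $\theta$, with an integrable envelope. Hence $\mathcal G_k$ has Hellinger bracketing entropy $O(\log(1/u))$.

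Under this entropy bound, [21, Theorem 1] states that, with probability tending to one, $\ell_n\le-cL$ for all models at Hellinger distance at least $C\sqrt{L/n}$. By (1), the MLE is not one of them. ∎

### B.3 Proof of Lemma 1

**(a)** Choose $\sigma_0<2\bar\sigma$ larger than all variances in $\Omega$. For fixed $x$, the difference $g_G-g_*$ is a linear combination $u_z(y)$ of $k+k_*$ normal densities. Its vector $z$ of coefficients, means and variances lies in a fixed compact set.

Near any point of that set, apply (R2) to the family
$$z\mapsto u_z(y)\exp\{(\operatorname{Re}y)^2/(2\sigma_0)\},\qquad|\operatorname{Im}y|<1.$$
We obtain finitely many points $y_j$ such that, with $\rho(z)=\max_j|u_z(y_j)|$,
$$|u_z(y)|\le C\rho(z)\exp\{-(\operatorname{Re}y)^2/(2\sigma_0)\}.$$
By Montel's theorem, the functions $u_z/\rho(z)$ with $\rho(z)>0$ form a normal family. Zero is not in its closure, by the definition of $\rho$. Hence $\rho(z)$ is comparable to both the $L^1(\mathbb R)$ norm and the $L^2(\mathbb R)$ norm of $u_z$. Compactness makes all constants uniform.

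Finally, $g_*\ge c\exp\{-y^2/(2\bar\sigma)-C|y|\}$. So we can take $F=e^{c_0y^2}$, where $1/(2\bar\sigma)-1/(2\sigma_0)<c_0<1/(4\bar\sigma)$.

**(b)** The distance $W_1$ is continuous and semialgebraic in the weights, means and variances. The squared $L^2$ distance between the mixtures is analytic, and by [18] it vanishes only if $W_1=0$. Apply (R1).

**(c)** Repeat the argument for (a) with parameter $\vartheta$, letting $(x,y)$ range over a thin connected complex neighbourhood of $\mathcal X\times\mathbb R$. The denominators stay away from zero there. A subsequence of $(g_{\vartheta_n}-g_*)/\rho_n$ then converges to a nonzero holomorphic function, under a Gaussian bound in $y$. The limit is nonzero at almost every real point, and dominated convergence gives the claim. ∎

### B.4 Proof of Lemma 2

**(a)** Apply (R4) with $U=1$ and $t=L$, for dyadic values of $\sigma$ between $n^{-1/2}$ and $1$. Then take a union bound.

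**(b)** Let $U=n^{1/2-c_1}$, with $c_1>0$ so small that $U^{1+\eta}\ge n^{1/2+2c_1}$. Then $nP(F>U)\to0$. Multiplying $\varphi$ by $\mathbf 1\{F\le U\}$ changes $\sqrt nP\varphi$ and $P\varphi^2$ by $O(n^{-c})$.

For the first inequality, apply (R4) to the truncated squares with $t=L$. Their envelope is at most $U^2$ and has $L^2$ norm $O(U)$.

For the second, apply (R4) to the truncated functions with $t=(K+1)\log M$. Take a union bound over the $O(\log M)$ dyadic values of $\sigma$ above $M^{-K}$.

**(c)** Fix $\nu$, and let $\gamma$ range over the integer powers of $L^4$ in the stated window. There are between $L^\kappa$ and $L$ such values, and $p_\gamma=n^{-o(1)}$ for each. The shells $A_\gamma=\{L^{-3}<\gamma T\le L\}$ are disjoint.

Brunn's concavity theorem for the sections of $\mathcal X$ gives $P(T\le u/t)\lesssim P(T\le u)/t$ for small $u$ and $t\ge1$. Therefore
$$P(\phi_\gamma^2\mathbf 1_{A_\gamma})\asymp p_\gamma,\qquad P(\phi_\gamma^2\mathbf 1_{A_\gamma^c})\lesssim L^{-3}p_\gamma.$$
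By the choice of $v$, $\operatorname{Var}(\psi|X)$ is bounded away from zero on these shells.

Given the covariates, the sums $nP_n(\phi_\gamma\psi\mathbf 1_{A_\gamma})$ are independent and centred. By Chebyshev's inequality, with probability tending to one each has conditional variance at least $cnp_\gamma$.

The summands are bounded. By the Berry–Esseen theorem, each sum exceeds $\sqrt{\kappa\Lambda}$ standard deviations with conditional probability at least $L^{-2\kappa/3}$. So at least one does, with conditional probability at least $1-\exp(-L^{\kappa/3})$.

Chebyshev's inequality and a union bound show that all remainders $nP_n(\phi_\gamma\psi\mathbf 1_{A_\gamma^c})$ are at most $\sqrt{np_\gamma}$ in absolute value, with probability $1-O(L^{-2})$. ∎

### B.5 Proof of Lemma 3

**Step 1: Partitioning the covariates.** Group experts whose slopes differ by at most $e^\lambda-1$. Because of the gap in the scales, this defines an equivalence relation.

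For a group $S$, let $s_S$ be the score of a member with the largest intercept. On $\mathcal X$, we have $0\le\log D_S-s_S\le Ce^\lambda$. Put
$$K_S=\{x\in\mathcal X:s_S\ge s_{S'}\text{ for all }S'\}.$$
Call $S$ *large* if $P(K_S)\ge e^{-\lambda}$. Otherwise $P(K_S)\le e^{-\lambda'}$. Let $I$ be the union of the large groups.

Let $B$ be the union of the cells of the other groups and all slabs $\{|s_S-s_{S'}|\le e^{\lambda'/2}\}$ with $S\ne S'$. Then $P(B)\lesssim e^{-\lambda'/2}$. For large $S$, define the convex set
$$K_S^+=\{x\in\mathcal X:s_S\ge s_{S'}-e^{\lambda'/2}\text{ for all large }S'\}\supset K_S.$$
We have $K_S^+\setminus B=K_S\setminus B$. Since $e^{\lambda'/2}\gg e^\lambda\ge L$,
$$\pi_S\ge1-n^{-2}\ \text{ on }K_S^+\setminus B,\qquad D_S/D_I\le n^{-2}\ \text{ on }\mathcal X\setminus K_S^+.$$

**Step 2: A uniform bound.** Fix a large group $S$ and a cube containing $\mathcal X$. On the complex $ce^{-\lambda}$-neighbourhood of this cube, the imaginary parts of $s_i-s_S$, for $i\in S$, are at most $1$ in absolute value. Thus $\omega_S^2=\int(g_S-g_*)^2dy$ extends to a bounded holomorphic function there.

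Truncating its Chebyshev series gives a polynomial $p$ of degree $e^{O(\lambda)}$ with $|p-\omega_S^2|\le n^{-2}$ on $\mathcal X$. The width of $K_S^+$ is at least $ce^{-\lambda}$.

Shrink $K_S^+$ by a factor $e^{-O(\lambda)}$ about a point where $|p|$ attains its maximum over $K_S^+$. By (R3), $|p|$ is at least half of that maximum on the shrunken set. This set has probability $e^{-O(\lambda)}\gg P(B)$. Off $B$ we have $\omega_S\le\omega+Cn^{-2}$ on $K_S^+$. Therefore
$$\sup_{K_S^+}\omega_S^2\le e^{O(\lambda)}(\|\omega\|_2^2+n^{-2})\le e^{O(\lambda)}/n.$$

Averaging with the weights $D_S/D_I$ gives the bound on $\omega_I$. Off $B$ we have $\widetilde\omega_I\lesssim n^{-2}$. On $B$, apply (2) and Cauchy–Schwarz. This gives the bound on $\|\widetilde\omega_I\|_1$.

**Step 3: The exact model.** Partition the experts into Voronoi cells $\mathcal A_j$ according to the nearest $\theta_j^*$. By Lemma 1(b), the Wasserstein distance between the mixing measures of $g_S$ and $g_*$ is at most $n^{-2c_2}$ on $K_S^+$, for some $c_2>0$.

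If $i\notin\mathcal A_j$, then $\|\theta_i-\theta_j^*\|\ge c$. So outside a set of probability $O(n^{-c_2})$, all such pairs $(\mu_i(x),\sigma_i)$ and $(\mu_j^*(x),\sigma_j^*)$ are at least $n^{-c_2}$ apart. At the non-exceptional points of $K_S^+$, an optimal coupling gives
$$|D_{S\cap\mathcal A_j}/D_S-\pi_j^*|\le n^{-c_2}.$$

The left side is $Ce^\lambda$-Lipschitz, and $e^\lambda=n^{o(1)}$. By homothety, every point of $K_S^+$ lies within $C(n^{-c_2}e^\lambda)^{1/d}$ of a non-exceptional point. Hence the left side is $O(n^{-c})$ throughout $K_S^+$. Averaging over $S$ gives $D_{I\cap\mathcal A_j}/D_I=\pi_j^*+O(n^{-c})$ on $\mathcal X$.

Choose $j$ to minimize $|I\cap\mathcal A_j|$. For each $i\in I\cap\mathcal A_j$, take a copy of $G_*$ with all scores shifted by $s_i-s_j^*$. This exact model has at most $|I|$ experts. Its denominator is $D_{I\cap\mathcal A_j}/\pi_j^*=(1+O(n^{-c}))D_I$. ∎

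### B.6 Proof of Lemma 4

Introduce the intermediate density $\widetilde g=\pi_Ig_*+\pi_{I^c}g_{I^c}$. It satisfies $\widetilde g\ge\pi_Ig_*$, and Lemma 1(a) gives $|\widetilde g/g_*-1|\le C\widetilde\omega_IF$.

**Step 1: From $g_G$ to $\widetilde g$.** Put $r=g_G/\widetilde g-1=\pi_I(g_I-g_*)/\widetilde g$. Then $|r|\le C\alpha F$. Since $\int r\widetilde g\,dy=0$,
$$|Pr|=\Big|\mathbb E_X\!\int r(g_*-\widetilde g)\,dy\Big|\le C\alpha\|\widetilde\omega_I\|_1.\tag{11}$$
Lemma 1(a) and Cauchy–Schwarz give $\pi_I\omega_I\lesssim\int|r|\widetilde g\,dy\lesssim(\int r^2g_*\,dy)^{1/2}$. Hence $\|r\|_2\gtrsim\|\pi_I\omega_I\|_2$.

Choose $K$ so that $|r|\le n^{-1/2}M^KF$, and apply Lemma 2(b) to $\sqrt n\,r/M^K$. At all sample points $|r|\le1/2$, so $\log(1+r)\le r-r^2/4$. Therefore
$$
\begin{aligned}
nP_n\log(1+r)&\le nPr+C(\sqrt n\|r\|_2+1)\sqrt{\log M}-\tfrac n4\|r\|_2^2+o(1)\\
&\le nPr-\tfrac n8\|r\|_2^2+C\log M.
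\end{aligned}
$$

**Step 2: From $\widetilde g$ to $g_{G'}$.** Direct calculation gives
$$g_{G'}-g_*=\frac{\widetilde g-g_*}{1+z\pi_I},\qquad r':=\frac{\widetilde g}{g_{G'}}-1=\frac{z\pi_I(\widetilde g-g_*)}{\widetilde g+z\pi_Ig_*}.$$
The first identity gives $\omega_{G'}\le2\widetilde\omega_I$. The denominator of $r'$ is at least $\widetilde g/2$. Treating the cases $\widetilde g\ge g_*/2$ and $\widetilde g<g_*/2$ separately, we find
$$|r'|\le4\zeta\min(1,|\widetilde g/g_*-1|).$$

Thus $\|r'\|_2\lesssim\zeta\|\widetilde\omega_I\|_2$. As in (11), $|Pr'|\lesssim\zeta\|\widetilde\omega_I\|_2^2$. Apply Lemma 2(a) to $r'/(4\zeta)$ and to its square, and use (2):
$$n|P_nr'|+nP_n(r')^2\lesssim\zeta(L+n\|\widetilde\omega_I\|_2^2)\lesssim\zeta(L+n\alpha^2).\tag{12}$$
Since $\log(1+r')\le r'$, adding the two steps proves the lemma. ∎

### B.7 Proof of Lemma 5

One of the $N+1$ intervals $(\lambda,\lambda')=(L^{\nu\kappa},L^{(\nu+1)\kappa})$ contains no scale of $G'$. Take the corresponding $\gamma$ from Lemma 2(c), and write $\phi=\phi_\gamma$ and $p=p_\gamma$. By (3), $\lambda\ll\log(1/p)\ll\lambda'$. Lemma 3 and (2) give
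$$P(\phi\,\omega_{G'})\le n^{-1/2}\big(p\,e^{O(\lambda)}+e^{-\lambda'/5}\big)=o(\sqrt{p/n}).$$

Let $C_0=\sup f_1^*/g_*$ and $\psi'=\min(f_1^*/g_{G'},C_0)-1$. Then $|\psi'-\psi|\lesssim\min(1,|g_{G'}/g_*-1|)$. By Lemma 1(a), the bounded function $\varphi=\phi(\psi'-\psi)$ has $\|\varphi\|_1=o(\sqrt{p/n})$ and $\|\varphi\|_2\lesssim n^{-1/4}$.

Since $p=n^{-o(1)}$, Lemma 2(a) gives $nP_n\varphi=o(\sqrt{np})$ and $P_n\phi^2\lesssim p$. Hence $nP_n(\phi\psi')\ge c\sqrt{np\Lambda}$. The gates of $G'$ sum to one, so some expert $i$ of $G'$ satisfies
$$nP_n(\pi_i\phi\psi')\ge(c/k)\sqrt{np\Lambda}.$$

Add to $G'$ an expert with parameter $\theta_1^*$ and affine score $s_i-\gamma T+\log w$, where $w>0$. With $u=w\pi_i\phi$, the logarithm of the density increases by
$$\log\frac{1+uf_1^*/g_{G'}}{1+u}\ge u\psi'-Cu^2.$$
The log-likelihood therefore increases by at least $(c/k)w\sqrt{np\Lambda}-Cw^2np$. Maximizing over $w$ gives a positive multiple of $\Lambda$. ∎

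### B.8 Proof of Lemma 6

The denominator $D$ is bounded on $\mathcal X$, and $\sum_je^{s_j^*}(f_j^*-g_*)=0$. Taylor's formula in $L^2(dy)$ gives
$$D(g_G-g_*)=\sum_je^{s_j^*}\big[A_j(f_j^*-g_*)+B_j\,\partial_\mu f_j^*+C_j\,\partial_\sigma f_j^*\big]+O(E^2),$$
where
$$A_j=\sum_le^{\tau_l}\eta_{lj},\qquad B_j=\sum_le^{\tau_l}(\mu_{lj}-\mu_j^*),\qquad C_j=\sum_le^{\tau_l}(\sigma_{lj}-\sigma_j^*).$$
Note that $A_1=0$.

Take a closed ball $U\subset\mathcal X$ on which the true points $(\mu_j^*(x),\sigma_j^*)$ are distinct. Distinct normal densities are linearly independent over polynomials in $y$. So the functions $f_j^*-g_*$ for $j\ge2$, together with all $\partial_\mu f_j^*$ and $\partial_\sigma f_j^*$, are linearly independent. By compactness, their Gram matrix is uniformly positive definite on $U$. Hence
$$|A_j|+|B_j|+|C_j|\lesssim\sup\omega+E^2\quad\text{on }U.$$

Each of these functions has the form $H(x)=\sum_lp_l(x)e^{\tau_l(x)}$ with affine $p_l$. Choose a unit vector $u$ for which the numbers $t_l=u^\top\nabla\tau_l$ are $c\varrho$-separated. A uniformly random direction has this property with positive probability when $c$ is small.

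Along lines in direction $u$, we have $\prod_l(\partial_u-t_l)^2H=0$, an equation with bounded coefficients. By compactness of these coefficients and of the normalized initial data,
$$|\partial_u^jH|\lesssim\sup_U|H|\qquad(0\le j<2q)$$
on the concentric ball of half the radius.

Let $Q_l$ be the Hermite interpolation polynomial of degree less than $2q$ with $Q_l(t_{l'})=\mathbf 1\{l=l'\}$ and $Q_l'(t_{l'})=0$. Its coefficients are $O(\varrho^{1-2q})$, and $Q_l(\partial_u)H=p_le^{\tau_l}$. Since $e^{\tau_l}\gtrsim\varrho$ on $U$, we obtain $\|p_l\|\lesssim\varrho^{-2q}\sup_U|H|$. Applying this to every $A_j$, $B_j$ and $C_j$ proves the lemma. ∎
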